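\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\one}{\mathbf{1}}
\newcommand{\tpi}{\tilde{\pi}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Limits of Correlation-Guided Blocking for Gibbs Sampling in Gaussian Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Outliers between the components of a Gaussian mixture can slow the collapsed Gibbs sampler. Swanson (2024) proposed detecting this through correlations between their latent labels and curing it by blocking. We ask how much such correlations can reveal in the worst case. We take two components and a proper conjugate prior, and study the law of $B$ outlier labels given the allocation of the other observations. Every exchangeable law, every Ising model, and the uniform law on certain error-correcting codes is a limit of such laws along constructed data sets in dimension $B+3$. Hence, for large $B$, every set of 99\% of the labels can be exponentially close to independent fair coins while every sampler with blocks of size at most $cB$ is frozen, for a constant $c>0$. These examples use ill-conditioned clusters of very unequal sizes, and we prove that their dimension must be proportional to $B$. We also treat labels that are asymptotically unbiased and whose correlation matrix has largest eigenvalue at most $\lambda$. For fixed $B\ge3$, the smallest block size guaranteed to keep the convergence rate away from one is then exactly $\lfloor (B+\lambda)/2\rfloor$.
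\end{abstract}

\section{Introduction}

Bayesian mixture models are usually fitted by giving each observation a latent label and updating the labels with a Gibbs sampler. The resulting chain can be slow \citep{celeux}. \citet{tosh} constructed data on which the sampler for a Gaussian mixture needs exponential time, and faster samplers have been analyzed in several settings \citep{mou,ascolani}. A general remedy for slow Gibbs sampling is to update dependent variables together in a block \citep{roberts}. Because the cost of enumerating a block of labels is exponential in its size, one wants to know when blocks are needed and how large they must be.

\citet{swanson} studied this question for $B$ outliers lying between well-separated Gaussian clusters, conditionally on the allocation of the remaining data. For two variables, the convergence rate is the squared maximal correlation \citep{liu}. For larger $B$, Swanson's Theorem 4 bounds the rate from below by a squared correlation between two outlier labels, with the other outlier labels summed out. That work suggests using the bound to decide whether to block, and blocking small groups of nearby outliers when a single block is too expensive.

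For arbitrary distributions such a bound has no converse. The coordinates of a random word of a good error-correcting code can be independent in large groups even though no short move leads to another word, and pair correlations similarly miss the slow dynamics of glassy systems \citep{montanari}. But the outlier posterior is a very special distribution. It has only $O(B^2)$ parameters, and its main mechanism is that outliers allocated together attract one another. One could therefore hope that a converse holds in this model, perhaps after passing from pairs to triples or larger sets.

We show that it does not, already for two components. Our main result, Theorem \ref{thm:real}, obtains a large class of laws as limits of outlier posteriors in dimension $B+3$, under any proper conjugate prior. It has two consequences. First, if the labels are asymptotically unbiased and their correlation matrix has largest eigenvalue at most $\lambda$, then blocks of size $\lfloor(B+\lambda)/2\rfloor$ keep the rate away from one for fixed $B$, and no smaller size does so in general (Theorem \ref{thm:block}). Second, marginals of much higher order do not help. Every $B-1$ labels can be asymptotically independent while the single-site sampler is frozen. For large $B$, every $(1-\delta)B$ labels can be nearly independent while samplers with blocks of linear size are frozen (Theorem \ref{thm:codes}). We also prove that these frozen examples need dimension linear in $B$ (Theorem \ref{thm:dim}). The earlier examples cited above show that the mixture sampler can be slow. We know of none in which the slowness is hidden from the marginals of the labels.

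Section 2 describes the model, and Section 3 the data sets we construct. Section 4 states the main result. Section 5 draws the consequences for convergence rates, Section 6 treats the dimension, and Section 7 is a discussion. The longer proofs are in the Supplementary Material.

\section{Collapsed Gaussian mixture model}

Let $Y_1,\dots,Y_N\in\R^D$ be modeled by a mixture of $K=2$ Gaussian components, with labels $C_1,\dots,C_N$. The weights have a Dirichlet$(\beta,\beta)$ prior. The mean and covariance of each component have a Gaussian inverse Wishart prior with parameters $(m_0,\kappa_0,\nu_0,\Sigma_0)$. Throughout, the prior is fixed and proper, so $\beta>0$, $\kappa_0>0$ and $\nu_0>D-1$. We use coordinates in which $m_0=0$ and $\Sigma_0=I$.

For a set $A$ of $a$ observations, put $\hat Y_i=(1,Y_i^T)^T$ and
\[
M_A=\diag(\kappa_0,I_D)+\sum_{i\in A}\hat Y_i\hat Y_i^T .
\]
The posterior scale matrix of a component containing $A$ is the Schur complement of the first entry of $M_A$, so its determinant is $|M_A|/(\kappa_0+a)$. After the parameters are integrated out \citep{murphy}, the allocation that gives $A$ to component 1 has posterior probability proportional to $w(A)w(A^c)$, where
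\begin{align}
w(A)&=\gamma(a)\,|M_A|^{-(\nu_0+a)/2},\label{eq:w}\\
\gamma(a)&=\Gamma(\beta+a)\,(\kappa_0+a)^{(\nu_0+a-D)/2}\prod_{j=1}^D\Gamma\Bigl(\frac{\nu_0+a+1-j}{2}\Bigr).\nonumber
\end{align}
We use only that $\gamma$ is positive and that $\log\gamma$ has bounded second differences.

The data consist of $B$ outliers, indexed by $[B]=\{1,\dots,B\}$, and two clusters $A_1,A_2$ of sizes $n_1,n_2$. Write $M_k=M_{A_k}$ and $\alpha_k=\nu_0+n_k$. As in \citet{swanson}, the target $\tpi$ is the law of the outlier labels given that $A_k$ is allocated to component $k$ for $k=1,2$. We identify an allocation of the outliers with the set $S\subseteq[B]$ sent to component 1, and always write
\[
T=[B]\setminus S,\qquad s=|S|,\qquad u=|T|=B-s .
\]
The distance between two allocations is the number of labels in which they differ.

Define the $B\times B$ matrices $P=I+(\hat Y_i^TM_1^{-1}\hat Y_j)_{i,j\le B}$ and $Q=I+(\hat Y_i^TM_2^{-1}\hat Y_j)_{i,j\le B}$, and let $\theta=(|M_2|/|M_1|)^{1/2}$. The matrix determinant lemma turns \eqref{eq:w} into
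\begin{equation}
\tpi(S)\ \propto\ \gamma(n_1+s)\,\gamma(n_2+u)\;\theta^{s}\;|P_S|^{-(\alpha_1+s)/2}\;|Q_T|^{-(\alpha_2+u)/2}.
\label{eq:cond}
\end{equation}
Here $P_S$ and $Q_T$ are principal submatrices, and an empty determinant equals one.

\section{Partitioning the posterior}

The law $\tpi$ is relevant only when the event on which it conditions is probable. We require this of our examples, together with a simple arrangement of the outliers. Call a law $p$ on subsets of $[B]$ \emph{attainable} if there is a sequence of data sets in $\R^{B+3}$, whose cluster sizes may vary, with the following properties.
\begin{enumerate}
\item[(A1)] The outliers are the vertices of a regular simplex, and all lie at one common distance from both cluster means. The diameters of the simplex and of the two clusters, divided by this distance, tend to zero.
\item[(A2)] The posterior probability that $A_1$ lies in one component and $A_2$ in the other tends to one.
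\item[(A3)] $\tpi\to p$.
\end{enumerate}
By a diagonal argument, a limit of attainable laws is attainable. Under (A1) all pairs of outliers are equally close, so Euclidean proximity gives no guidance on which ones to block.

The next lemma says that the parameters in \eqref{eq:cond} can be chosen almost freely. We write $\one$ for a vector of ones.

\begin{lemma}\label{lem:data}
Let $D=B+3$, $n_1,n_2>D$ and $\theta>0$. Let $P$ and $Q$ be symmetric matrices such that $P-I-\one\one^T/\kappa_0$ and $Q-I-\one\one^T/\kappa_0$ are positive definite. Then the law defined by the right side of \eqref{eq:cond} is attainable.
\end{lemma}

The proof stores $P$ and $Q$ in the covariance matrices of the two clusters and then moves the clusters away from the outliers. It uses $\kappa_0>0$. The prior then stretches each component toward $m_0$, which keeps the leverages of the outliers bounded as the clusters recede. The simulations of \citet{swanson} also have $\kappa_0>0$, whereas the limit theorems there take $\kappa_0=0$.

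\section{Dependence in the latent variable space with $K=2$}

Let $a_1,\dots,a_B$ be real numbers that are not integers and are distinct modulo one. Their \emph{congruence code} is
\[
\cC(a)=\Bigl\{S\subseteq[B]:\ S\neq\emptyset,\ \sum_{i\in S}a_i\in\mathbb{Z}\Bigr\}.
\]
Codes defined by a congruence are classical; see, for example, \citet{graham}.

\begin{theorem}\label{thm:real}
Let $B\ge2$. Let $h:\{0,\dots,B\}\to[0,\infty)$ be any function, and let $J(S)$ be any polynomial of degree at most two in the indicators of the events $i\in S$. Let $\cC$ be either the family of all subsets of $[B]$ or a congruence code. Then the law
\[
p(S)\ \propto\ h(|S|)\,e^{J(S)}\,1\{S\in\cC\}
\]
is attainable, provided these weights are not all zero.
\end{theorem}

In particular, all exchangeable laws and all Ising models are attainable. The proof gives the two components different tasks. The first component produces $h$ and $\cC$, along with an unwanted Vandermonde factor. For distinct reals $z_1,\dots,z_B$, write $V(S)=\prod_{i<j,\ i,j\in S}|z_i-z_j|$.

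\begin{lemma}\label{lem:graded}
Let $\cC$ be as in Theorem \ref{thm:real}. There are distinct reals $z_1,\dots,z_B$ and a number $\alpha_0$ with the following property. For every $\alpha\ge\alpha_0$ and every positive function $\varphi$ on $\{0,\dots,B\}$, there are symmetric matrices $P$ and positive numbers $\theta,Z$, depending on a parameter $\xi$, such that as $\xi\to\infty$ the smallest eigenvalue of $P$ tends to infinity and
\begin{equation}
Z\,\theta^s\,|P_S|^{-(\alpha+s)/2}\ \longrightarrow\ \varphi(s)\,V(T)^{-(\alpha+s)}\,1\{S\in\cC\}\qquad\text{for all }S\subseteq[B].
\label{eq:graded}
\end{equation}
\end{lemma}

The matrix $P$ has widely separated eigenvalues. Their orders of magnitude are chosen so that the dependence of the exponent on $s$ makes sets of all sizes compete equally. The leading term of $|P_S|$ vanishes exactly when $S$ satisfies the congruence, and the next term can then be computed exactly. Detecting a subset sum by a modified Vandermonde determinant is a known idea \citep{khachiyan}. Our version modulo one is the group law on a rational curve with an isolated real node, as used by \citet{lin}.

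The second component is made much larger, so that it contributes only pair interactions, and these cancel the Vandermonde factor. The exponent of that factor varies with $s$. The cancellation is possible because the strength of the pair interactions can be made to vary with $s$ at the same rate.

\begin{corollary}
For any law of $B$ binary variables, some attainable law has the same first and second moments.
\end{corollary}

\begin{proof}
The mean map of a minimal exponential family is onto the interior of the set of feasible means \citep[Theorem 3.3]{wainwright}. So Ising models realize a dense set of feasible first and second moments. The set of attainable laws is compact and contains all Ising models.
\end{proof}

\section{Convergence rates and block size}

In this section $B$ is fixed along each sequence of data sets. A \emph{$b$-local step} is a Markov kernel that preserves $\tpi$ and changes at most $b$ labels. A \emph{$b$-local sampler} assigns to each data set a product of $b$-local steps, or a mixture of such products, with the number of factors bounded along the sequence. This covers blocked Gibbs sampling with blocks of size at most $b$, under random, systematic or forward--backward scans. The blocks may overlap and may depend on the data. It also covers Metropolis steps that choose a block according to the current state.

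The convergence rate $\rho$ is the second largest modulus among the eigenvalues of the kernel, counted with multiplicity. A sequence of data sets is \emph{$b$-frozen} if, for every $b$-local sampler, the probability that an iteration started from $\tpi$ changes the allocation tends to zero.

\begin{lemma}\label{lem:local}
Suppose that $\tpi\to p$.
\begin{enumerate}
\item[(i)] If the support of $p$ splits into two nonempty parts at distance greater than $b$, then $\rho\to1$ for every $b$-local sampler.
\item[(ii)] The sequence is $b$-frozen if and only if all distinct points in the support of $p$ are at distance greater than $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start an iteration from $\tpi$. Every intermediate state has law $\tpi$, so with probability tending to one all of them lie in the support of $p$. Consecutive states are within distance $b$. This gives the ``if'' part of (ii). Under (i), it shows that both parts are closed sets for any subsequential limit of the kernels. Such a limit has eigenvalue one with multiplicity at least two, and (i) follows from the continuity of eigenvalues.

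For the ``only if'' part, let $\mathsf K_b$ be the Gibbs update of a uniformly chosen block of size $b$. Then
\begin{equation}
\mathsf K_b(x,y)\ \ge\ \tpi(y)\Big/\binom Bb\qquad\text{whenever $x$ and $y$ are within distance $b$.}
\label{eq:minor}
\end{equation}
So two distinct support points within distance $b$ keep the probability of a move away from zero.
\end{proof}

\subsection{Pairwise correlations}

For $1\le\lambda\le B$, say that a sequence of data sets has \emph{correlation level $\lambda$} if $\tpi(C_i=1)\to1/2$ for every outlier and the largest eigenvalue of the correlation matrix of the outlier labels has limit superior at most $\lambda$. Level $1$ means that all correlations vanish in the limit. Level $B$ allows perfectly correlated labels.

\begin{theorem}\label{thm:block}
Let $B\ge3$, $1\le\lambda\le B$ and $r=\lfloor(B+\lambda)/2\rfloor$.
\begin{enumerate}
\item[(i)] Along every sequence with correlation level $\lambda$, the Gibbs sampler with uniformly chosen blocks of size $r$ has $\limsup\rho<1$.
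\item[(ii)] There is a sequence in $\R^{B+3}$ with correlation level $\lambda$, satisfying (A1) and (A2), along which $\rho\to1$ for every $(r-1)$-local sampler.
\end{enumerate}
\end{theorem}

\begin{proof}
Code the labels by $X\in\{-1,1\}^B$, with $X_i=1$ when $i\in S$.

(i) We use an averaging argument in the manner of \citet{plotkin}. Pass to a subsequence along which $\rho$ tends to its limit superior, $\tpi\to p$, and the kernels converge. Under $p$ we have $EX=0$ and $EXX^T\preceq\lambda I$. The mean distance from any fixed allocation to $X$ is $B/2\le r$. So every allocation is within distance $r$ of the support of $p$.

Split the support into two nonempty parts, with probabilities $\omega$ and $1-\omega$. Since $EX=0$, their conditional means are $(1-\omega)v$ and $-\omega v$ for some vector $v$. Then $EXX^T\succeq\omega(1-\omega)vv^T$, so $\omega(1-\omega)\|v\|^2\le\lambda$. Independent draws from the two parts are at mean distance
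\[
\tfrac12\bigl(B+\omega(1-\omega)\|v\|^2\bigr)\ \le\ \tfrac12(B+\lambda).
\]
The parts are therefore within distance $r$, and so the support is connected by moves of length at most $r$.

By \eqref{eq:minor}, under the limiting kernel each support point can be reached from every state and has positive holding probability. Some power of this kernel thus has a positive column. Hence one is a simple eigenvalue and all others have smaller modulus. Continuity of eigenvalues gives (i).

(ii) Suppose first that $r>B/2$. Let $p$ spread mass $B/(2r)$ uniformly over the sets of size $r$ and put the remaining mass on $\emptyset$. Then $EX=0$. The sum $\sum_iX_i$ takes the two values $-B$ and $2r-B$, so its variance is $B(2r-B)$. By exchangeability, the correlation matrix has eigenvector $\one$ with eigenvalue $2r-B\in[1,\lambda]$. Its other eigenvalues are equal, and they are at most one because the trace is $B$.

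If $r=B/2$, let $p$ put mass $1/(2B)$ on each of $\emptyset$ and $[B]$, and spread the rest uniformly over the sets of size $B/2$. Then $EX=0$ and $\sum_iX_i$ has variance $B$, so the correlation matrix is $I$.

In both cases $p$ is attainable by Theorem \ref{thm:real}, and $\emptyset$ is at distance $r$ from the rest of the support. Apply Lemma \ref{lem:local}(i).
\end{proof}

Thus even asymptotically uncorrelated labels can require blocks containing half of the outliers. Part (i) is qualitative, and the gap $1-\rho$ may be very small for large $B$.

For even $B$, the uncorrelated example also occurs with two identical spherical clusters of fixed size. Take $\alpha_1=\alpha_2=\alpha$, $\theta=1$ and $P=Q=\mu(I+\tau\one\one^T)$. The proof of Lemma \ref{lem:data} applies equally if both clusters have centered sum of squares $I$ and the outliers, lying in the first $B$ coordinates, have Gram matrix $2(P-I-\one\one^T/\kappa_0)$. Here $|P_S|=\mu^s(1+\tau s)$. As $\mu,\tau\to\infty$, the weights \eqref{eq:cond}, after division by a common factor, are asymptotic to positive constants times
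\[
\mu^{-(s-B/2)^2}\quad(0<s<B),\qquad\qquad \tau^{\alpha/2}\mu^{-B^2/4}\quad(s=0,\,B).
\]
Setting $\tau=c\,\mu^{B^2/(2\alpha)}$ for a suitable constant $c$ gives the law used above for $r=B/2$.

\subsection{Higher-order marginals}

When $\lambda=1$, the trap in Theorem \ref{thm:block} has probability of order $1/B$. In the next examples every state in the limiting support is a trap, and much larger sets of labels look independent.

\begin{theorem}\label{thm:codes}
For every $\delta\in(0,1/2)$ there are $c>0$ and $B_0$ with the following property. In each case below there is a $b$-frozen sequence of data sets in $\R^{B+3}$, satisfying (A1)--(A3), along which $\rho\to1$ for every $b$-local sampler. Under the limit law, every set of $t$ labels is within total variation distance $\varepsilon$ of independent fair coins.
\[
\begin{array}{lllll}
\text{(a)} & B\ge3,\quad & b=1, & t=B-1, & \varepsilon=0;\\[2pt]
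\text{(b)} & B\ge B_0,\quad & b=\lfloor(\tfrac12-\delta)B\rfloor,\quad & t=\lfloor cB\rfloor, & \varepsilon=2^{-cB};\\[2pt]
\text{(c)} & B\ge B_0,\quad & b=\lfloor cB\rfloor, & t=\lfloor(1-\delta)B\rfloor,\quad & \varepsilon=2^{-cB}.
\end{array}
\]
\end{theorem}

Case (a) uses the uniform law on sets of even size. In it the lower bound of \citet[Theorem 4]{swanson} tends to zero for every pair, while the true rate tends to one. Three outliers suffice. Cases (b) and (c) use random congruence codes.

The fraction $1/2$ in (b) and the fraction $1$ in (c) cannot be reached. If $\varepsilon<1/2$, the limiting support has more than $2^{t-1}$ points, and by Lemma \ref{lem:local}(ii) they are at distances greater than $b$. Any $B-b$ labels then determine the rest, so $b+t\le B$, with equality in case (a). If $b\ge B/2$, the support points have negative inner products in the $\pm1$ coding. There are then at most $B+1$ of them, so $t<1+\log_2(B+1)$.

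\section{Synergism, antagonism and dimension}

\citet{swanson} calls outliers synergistic when they favor joining a component together, and antagonistic when they repel one another from it. Both effects are visible in \eqref{eq:cond}. The function $-\alpha_1\log|P_S|$ is supermodular, which is a form of synergism. Strong antagonism must come from the term $-s\log|P_S|$ and its counterpart for $Q$. Up to a bounded error, however, $\log|P_S|$ is determined by at most $D+1$ members of $S$. Once those members are fixed for both components, only synergism remains. This limits the number of traps.

\begin{theorem}\label{thm:dim}
Consider any $b$-frozen sequence of data sets with $B$ outliers in a fixed dimension $D$, with $\tpi\to p$. Conditions (A1) and (A2) are not required. If some $t$ labels are within total variation distance $1/2$ of independent fair coins under $p$, then
\[
t\ \le\ 1+\frac{B}{b+1}+2\log_2\sum_{j=0}^{D+1}\binom Bj .
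\]
\end{theorem}

In each case of Theorem \ref{thm:codes}, the difference $t-B/(b+1)$ grows linearly in $B$. The logarithm above is $o(B)$ when $D=o(B)$. So for fixed $\delta$ and $c$, the dimension $B+3$ in Theorem \ref{thm:codes} is optimal up to a constant factor.

\section{Discussion}

A large correlation between two outlier labels proves that the single-site sampler is slow, and a single block containing all the outliers samples $\tpi$ exactly. Our results concern the ground between these two facts. Without further assumptions on the data, small marginal correlations justify reducing the block size by at most a factor of two. Inspecting triples, or even 99\% of the labels at once, to any fixed accuracy does not certify that small blocks will work when $B$ is large. Bounds on correlations that hold under every conditioning are much stronger, and they do yield mixing guarantees \citep{anari}.

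These are worst-case statements about limits. The general construction takes $n_2$ much larger than $n_1$ and uses very ill-conditioned covariance matrices, and we do not claim that typical data behave this way. Theorem \ref{thm:dim} shows that the frozen examples of Theorem \ref{thm:codes} cannot occur when the dimension is much smaller than the number of outliers. It remains open whether marginal correlations give a useful upper bound on the rate in that regime, and what replaces $\lfloor(B+\lambda)/2\rfloor$ when the outliers are shared among more than two components.

\clearpage
\begin{center}
\textbf{\large Supplementary Material}
\end{center}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:data}}]
Put $G_1=P-I-\one\one^T/\kappa_0$ and $G_2=Q-I-\one\one^T/\kappa_0$. Choose $L$ so large that $L^2G_k^{-1}-I$ is positive definite for $k=1,2$. Choose $\zeta_1,\zeta_2>1$ with
\[
\frac{n_2\,\zeta_2\,|G_1|}{n_1\,\zeta_1\,|G_2|}=\theta^2 .
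\]
Place the outliers at $Y_i=Le_i$, where $e_1,\dots,e_{B+3}$ is the standard basis. Since $n_k>D$, there are $n_k$ points with mean zero and sum of squares
\[
\diag\bigl(L^2G_k^{-1}-I,\ \zeta_k-1,\ 1,\ 1\bigr).
\]
Let $A_k$ be these points translated by $d\,e_{B+1+k}$, and let $d\to\infty$ with everything else fixed. Every outlier is at distance $(L^2+d^2)^{1/2}$ from both means, and (A1) holds.

After a permutation of coordinates, $M_k$ is block diagonal with blocks
\[
L^2G_k^{-1},\qquad \zeta_k,\qquad 2,\qquad
\begin{pmatrix}\kappa_0+n_k & n_kd\\ n_kd & 2+n_kd^2\end{pmatrix}.
\]
The last block involves the constant coordinate and coordinate $B+1+k$. Its determinant is $2(\kappa_0+n_k)+\kappa_0n_kd^2$. Therefore
\[
\hat Y_i^TM_k^{-1}\hat Y_j=(G_k)_{ij}+\frac{2+n_kd^2}{2(\kappa_0+n_k)+\kappa_0n_kd^2}\ \longrightarrow\ (G_k)_{ij}+\frac1{\kappa_0},
\]
and $|M_2|/|M_1|\to\theta^2$. This proves (A3).

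For (A2), suppose a set $A$ of observations meets exactly $j$ of the two clusters. Then $|M_A|$ is of exact order $d^{2j}$. The upper bound is Hadamard's inequality, since $j$ diagonal entries are $O(d^2)$ and the rest are bounded. For the lower bound, keep one point from each cluster met and discard all other points, which cannot increase the determinant. The Gram matrix of the retained $\hat Y_i$ with respect to $M_\emptyset^{-1}$ is $d^2I_j+O(d)$, and the determinant lemma gives the bound.

Consider an allocation of all the data in which component $k$ has $N_k$ points and meets $j_k$ clusters. By \eqref{eq:w} its weight is of exact order $d^{-F}$, where
\[
F=j_1(\nu_0+N_1)+j_2(\nu_0+N_2).
\]
The allocations in (A2) are those with $j_1=j_2=1$, and they have $F=2\nu_0+N$. If both $j_k$ are positive and one of them is $2$, then $F$ is larger. If some $j_k$ is zero, the other component contains both clusters. Then $F\ge2\nu_0+2(n_1+n_2)>2\nu_0+N$, because $n_1+n_2>B$. There are finitely many allocations, so (A2) follows.
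\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:graded}}]
It is enough to prove \eqref{eq:graded} with $V(S)$ in place of $V(T)$. To see this, let $\Lambda$ be diagonal with $\Lambda_{ii}=\prod_{j\neq i}|z_i-z_j|^{-1}$. Then
\[
|(\Lambda P\Lambda)_S|=|P_S|\prod_{i\in S}\Lambda_{ii}^2,\qquad V(S)\prod_{i\in S}\Lambda_{ii}=\frac{V(T)}{V([B])}.
\]
So replacing $P$ by $\Lambda P\Lambda$ converts one form into the other, up to a factor $V([B])^{\alpha+s}$ that can be absorbed in $\varphi$. The smallest eigenvalue still tends to infinity.

In both cases below we take
\[
P=\sum_k w_kf_kf_k^T,\qquad w_k=c_k\,\xi^{\,l_k},
\]
where the fixed vectors $f_k$ span $\R^B$, the constants $c_k$ are positive, and the exponents $l_k$ are positive and strictly decreasing. Then the smallest eigenvalue of $P$ tends to infinity. The Cauchy--Binet formula gives
\begin{equation}
|P_S|=\sum_{|R|=s}\Delta(R,S)^2\prod_{k\in R}w_k,\qquad \Delta(R,S)=\det\bigl(f_k(i)\bigr)_{k\in R,\ i\in S}.
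\label{eq:cb}
\end{equation}

\medskip\noindent
\emph{Case 1: $\cC$ consists of all subsets.} Let $z_i=i$ and $f_k(i)=z_i^{k-1}$ for $1\le k\le B$. Define $l_k$ and $c_k$ by
\[
l_1+\dots+l_s=\frac{\alpha^2s}{\alpha+s},\qquad c_1\cdots c_s=\Bigl(\frac{\varphi(s)}{\varphi(0)}\Bigr)^{-2/(\alpha+s)}\qquad(1\le s\le B).
\]
The function $s\mapsto\alpha^2s/(\alpha+s)$ vanishes at zero and is strictly increasing and strictly concave. So the $l_k$ are positive and strictly decreasing. The term $R=\{1,\dots,s\}$ dominates \eqref{eq:cb}, and $|P_S|\sim w_1\cdots w_sV(S)^2$. The claim follows with $\theta=\xi^{\alpha^2/2}$ and $Z=\varphi(0)$.

\medskip\noindent
\emph{Case 2: $\cC=\cC(a)$.} Let $z_i=\cot(\pi a_i)$ and $\sigma_i=\sin(\pi a_i)$. By the assumptions on $a$, the $z_i$ are finite and distinct and the $\sigma_i$ are nonzero. Put $g(z)=1/(1+z^2)$ and
\[
f_0(i)=g(z_i)/\sigma_i,\qquad f_k(i)=z_i^{k-1}/\sigma_i\quad(1\le k\le B).
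\]
For $s\ge1$, the largest power of $\xi$ in \eqref{eq:cb} belongs to $R_1=\{0,\dots,s-1\}$. The second largest belongs to $R_2=\{0,\dots,s-2\}\cup\{s\}$ and to no other set. We compute the two corresponding minors.

The determinant of the functions $g,1,z,\dots,z^{s-2}$ at the points $(z_j)_{j\in S}$ is $\pm V(S)\,g[S]$. Here the divided difference $g[S]$ is the coefficient of $z^{s-1}$ in the polynomial of degree less than $s$ that interpolates $g$ at these points. With $\mathrm i=\sqrt{-1}$, we have $g(z)=\operatorname{Im}\,(z-\mathrm i)^{-1}$ for real $z$, and $(z_j-\mathrm i)^{-1}=\sigma_je^{\mathrm i\pi a_j}$. The divided difference of $(z-\mathrm i)^{-1}$ is $(-1)^{s-1}\prod_{j\in S}(z_j-\mathrm i)^{-1}$. Taking imaginary parts gives
\begin{equation}
g[S]=(-1)^{s-1}\sin\Bigl(\pi\sum_{j\in S}a_j\Bigr)\prod_{j\in S}\sigma_j,
\qquad
|\Delta(R_1,S)|=V(S)\,\Bigl|\sin\Bigl(\pi\sum_{j\in S}a_j\Bigr)\Bigr| .
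\label{eq:first}
\end{equation}
So for nonempty $S$, the leading minor vanishes exactly when $S\in\cC$.

Now let $S\in\cC$. Then $s\ge2$, because no $a_j$ is an integer. Since $g[S]=0$, the interpolating polynomial $g_S$ has degree at most $s-2$. Let $c_S$ be its coefficient of $z^{s-2}$. The polynomial $(1+z^2)g_S(z)-1$ has degree at most $s$ and vanishes at the $s$ points $z_j$, so
\[
(1+z^2)\,g_S(z)-1=c_S\prod_{j\in S}(z-z_j).
\]
Evaluating at $z=\mathrm i$ gives $|c_S|=\prod_{j\in S}|\sigma_j|$. Apart from the column factors $1/\sigma_j$, the rows of $\Delta(R_2,S)$ are $g$, the monomials of degree less than $s-2$, and $z^{s-1}$. On $S$ we have $g=g_S$, so row operations replace the first row by $c_Sz^{s-2}$. Hence
\begin{equation}
|\Delta(R_2,S)|=V(S)\qquad\text{for }S\in\cC .
\label{eq:second}
\end{equation}
Write $W_s=w_s\prod_{k=0}^{s-2}w_k$. By \eqref{eq:cb}--\eqref{eq:second},
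\begin{equation}
|P_S|/W_s\ \longrightarrow\
\begin{cases}V(S)^2, & S\in\cC,\\ \infty, & S\notin\cC,\ S\neq\emptyset.\end{cases}
\label{eq:dich}
\end{equation}

It remains to choose the weights. Set $l_0=\alpha-1$ and $c_0=1$. For $s=1,\dots,B$ in turn, define $l_s$ and $c_s$ by
\[
l_s+\sum_{k=0}^{s-2}l_k=\frac{\alpha^2s-2\alpha}{\alpha+s},\qquad c_s\prod_{k=0}^{s-2}c_k=\varphi(s)^{-2/(\alpha+s)} .
\]
The first right side equals $\alpha s-s^2-2+O(1/\alpha)$, with a constant depending only on $B$. Since $\sum_{k=0}^{s-2}(\alpha-2k-1)=\alpha(s-1)-(s-1)^2$, induction gives
\[
l_s=\alpha-2s-1+O(1/\alpha)\qquad(0\le s\le B).
\]
So the exponents are positive and strictly decreasing for $\alpha\ge\alpha_0$, where $\alpha_0$ depends only on $B$. By construction,
\[
W_s^{-(\alpha+s)/2}=\varphi(s)\,\xi^{\,\alpha-\alpha^2s/2}.
\]
Take $\theta=\xi^{\alpha^2/2}$ and $Z=\xi^{-\alpha}$. For nonempty $S$, the claim follows from \eqref{eq:dich}. For $S=\emptyset$, the left side of \eqref{eq:graded} is $Z$, which tends to zero as required.
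\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:real}}]
Because limits of attainable laws are attainable, we may assume that $h$ is positive. Take $z_1,\dots,z_B$ and $\alpha_0$ from Lemma \ref{lem:graded}. After dropping a constant, we can write $J$ in terms of the complement $T$ as
\[
J(S)=J_1(T)+J_2(T),\qquad J_1(T)=\sum_{i\in T}\eta_i,\qquad J_2(T)=\sum_{i<j,\ i,j\in T}\eta_{ij}.
\]
Fix $\varepsilon>0$. We choose $n_1$ first, then $n_2$ and $Q$, and finally $P$ and $\theta$.

\medskip\noindent
\emph{Choice of $n_1$.} Put $m=\alpha_1+B$, so that $\alpha_1+s=m-u$. Let $E$ be the symmetric matrix with
\[
E_{ii}=-2\eta_i,\qquad E_{ij}=m^2\log|z_i-z_j|+m\,\eta_{ij}\quad(i<j),
\]
and define
\[
\Phi(T)=\frac{\one^TE_T\one}{2(m+u)}-\frac{\tr E_T}{2}
=\frac{m^2\log V(T)+mJ_2(T)-J_1(T)}{m+u}+J_1(T).
\]
Since $m^2/(m+u)=m-u+u^2/(m+u)$,
\begin{equation}
\Phi(T)-(\alpha_1+s)\log V(T)=J(S)+\frac{u^2\log V(T)-uJ_2(T)-J_1(T)}{m+u}.
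\label{eq:cancel}
\end{equation}
The last numerator does not depend on $m$. Fix $n_1>D$ so large that $\alpha_1\ge\alpha_0$ and the last fraction is at most $\varepsilon$ in absolute value for all $T$. This fixes $m$ and $E$.

\medskip\noindent
\emph{Choice of $n_2$ and $Q$.} Let $\mu=4(1+B/\kappa_0)$ and
\[
Q=\mu\Bigl(I+\frac{\one\one^T}{m}+\frac{E}{\alpha_2}\Bigr).
\]
For large $n_2$ we have $Q\succeq(\mu/2)I$, so $Q$ satisfies the hypothesis of Lemma \ref{lem:data}. The $u\times u$ matrix $I+\one\one^T/m$ has determinant $1+u/m$ and inverse $I-\one\one^T/(m+u)$. A first-order expansion of the log determinant, as $n_2\to\infty$, therefore gives
\[
\log|Q_T|=\log\bigl(\mu^u(1+u/m)\bigr)-\frac{2\Phi(T)}{\alpha_2}+O(\alpha_2^{-2}).
\]
So we can fix $n_2>D$ so large that, for all $T$,
\begin{equation}
|Q_T|^{-(\alpha_2+u)/2}=\psi(u)\,e^{\Phi(T)+\varepsilon_T},\qquad|\varepsilon_T|\le\varepsilon,
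\label{eq:Q}
\end{equation}
where $\psi(u)=\bigl(\mu^u(1+u/m)\bigr)^{-(\alpha_2+u)/2}$ depends on $T$ only through its size.

\medskip\noindent
\emph{Choice of $P$ and $\theta$.} Apply Lemma \ref{lem:graded} with $\alpha=\alpha_1$ and
\[
\varphi(s)=\frac{h(s)}{\gamma(n_1+s)\,\gamma(n_2+B-s)\,\psi(B-s)} .
\]
For large $\xi$, the matrix $P$ satisfies the hypothesis of Lemma \ref{lem:data}, so the law \eqref{eq:cond} is attainable. By \eqref{eq:graded}, \eqref{eq:cancel} and \eqref{eq:Q}, its weights, multiplied by $Z$, converge as $\xi\to\infty$ to
\[
h(s)\,e^{J(S)+\varepsilon'_S}\,1\{S\in\cC\},\qquad|\varepsilon'_S|\le2\varepsilon .
\]
These are not all zero, and the law proportional to them is attainable. Letting $\varepsilon\to0$ proves the theorem.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:codes}}]
By Theorem \ref{thm:real} and Lemma \ref{lem:local}, it suffices to find a law of the form in Theorem \ref{thm:real} that has the stated marginals and whose support points are at distances greater than $b$. The condition on the marginals ensures that there are at least two support points.

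For (a), take the uniform law on sets of even size. Distinct such sets are at distance at least two, and any $B-1$ labels are independent and fair.

For (b) and (c), let $q$ be a prime, exponentially large in $B$. Draw $a_1,\dots,a_B$ independently and uniformly from $\{0,1/q,\dots,(q-1)/q\}$. With probability tending to one as $B\to\infty$, they are nonzero and distinct. We show that the uniform law on $\cC(a)$ also has the other required properties with probability tending to one. The estimates are standard ones for random subset sums; compare \citet{naor}. Let $H$ be the binary entropy function, so that $\sum_{j\le xB}\binom Bj\le2^{H(x)B}$ for $x\le1/2$. Both assertions become weaker as $c$ decreases, so we may choose $c<1/3$ separately in each case.

\medskip\noindent
\emph{Case (b).} Choose $R>0$ with $2R+H(\frac12-\delta)<1$, and a prime $q$ between $2^{(1-R)B}$ and $2^{(1-R)B+1}$. Distinct nonzero vectors of zeros and ones are linearly independent modulo $q$. So the events $\{S\in\cC(a)\}$, for $S\neq\emptyset$, are pairwise independent, and each has probability $1/q$. The expected number of pairs of distinct codewords within distance $b$ is at most
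\[
2^B\,2^{H(1/2-\delta)B}q^{-2}\ \le\ 2^{(2R+H(1/2-\delta)-1)B}\ \longrightarrow\ 0 .
\]

Choose $c$ with $6c+H(c)<R$. Fix $t=\lfloor cB\rfloor$ labels and values for them, and count the codewords that take these values. The mean of this count is $2^{B-t}/q$ or $(2^{B-t}-1)/q$, and its variance is at most its mean. By Chebyshev's inequality, the count is within a factor $1\pm2^{-2cB}$ of its mean, except with probability $O(2^{(5c-R)B})$. There are at most $2^{(H(c)+c)B}$ choices of labels and values. So with probability tending to one, all the counts equal $(1+O(2^{-2cB}))\,2^{B-t}/q$. This gives $\varepsilon=2^{-cB}$ for large $B$.

\medskip\noindent
\emph{Case (c).} Choose $\eta\in(0,1/4)$ with $(3\eta)^{\delta/2}\le1/8$. Then choose $R\in(0,\delta/3)$ with $\cos(\pi\eta)^{\delta/2}\le2^{-3R}$, and a prime $q$ between $2^{RB}$ and $2^{RB+1}$.

For each $j\in\{1,\dots,q-1\}$, the numbers $ja_i$ modulo one are independent and uniform on the multiples of $1/q$. For large $B$, each lies within $\eta$ of an integer with probability at most $3\eta$. The probability that, for some $j$, at least $\delta B/2$ of them do so is at most
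\[
q\,2^B(3\eta)^{\delta B/2}\ \le\ q\,4^{-B}\ \longrightarrow\ 0 .
\]
Outside this event, for every $U\subseteq[B]$ with $|U|\ge\delta B$ and every such $j$,
\[
\prod_{i\in U}|\cos(\pi ja_i)|\ \le\ \cos(\pi\eta)^{\delta B/2}\ \le\ 2^{-3RB}.
\]
By Fourier inversion, for any multiple $y$ of $1/q$, the number of subsets of $U$ whose sum is $y$ modulo one equals
\[
\frac1q\sum_{j=0}^{q-1}e^{-2\pi\mathrm ijy}\prod_{i\in U}\bigl(1+e^{2\pi\mathrm ija_i}\bigr)=\frac{2^{|U|}}{q}\bigl(1+O(2^{-2RB})\bigr).
\]
Take $U$ to be the complement of the $t$ chosen labels. Each assignment of those labels then extends to this many codewords. Excluding the empty set lowers one count by one, which is within the error term because $3R<\delta$.

Finally, choose $c$ with $H(c)+c<R$. The preceding estimate gives $\varepsilon=2^{-cB}$ for large $B$. Two distinct codewords within distance $cB$ differ by a nonzero vector $v\in\{-1,0,1\}^B$ with at most $cB$ nonzero entries and with $\sum_iv_ia_i\in\mathbb Z$. Such a vector exists with probability at most $2^{(H(c)+c)B}/q$, which tends to zero.
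\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:dim}}]
In this proof $O(1)$ denotes a bound that depends only on $B$, $D$ and the prior. Put $F_1(X)=\log|P_X|$ and $F_2(X)=\log|Q_X|$ for $X\subseteq[B]$. These functions are nondecreasing because $P,Q\succeq I$. By Koteljanskii's inequality for positive definite matrices they are submodular:
\[
F_k(X\cup X')+F_k(X\cap X')\le F_k(X)+F_k(X').
\]

The matrix $G=P-I$ is positive semidefinite with rank at most $D+1$. So in the expansion $|P_S|=\sum_{U\subseteq S}|G_U|$, only sets with $|U|\le D+1$ contribute. Taking the largest term and using $|G_U|\le|P_U|$, we find $U_1\subseteq S$ with
\[
|U_1|\le D+1,\qquad F_1(S)\le F_1(U_1)+B\log2 .
\]
In the same way we find $U_2\subseteq T$ for $F_2$. Pass to a subsequence along which the pair $(U_1,U_2)$ assigned to each $S$ is constant. Divide the support of $p$ into groups according to this pair. There are at most $\bigl(\sum_{j\le D+1}\binom Bj\bigr)^2$ groups.

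Fix a group $\cG$, with pair $(U_1,U_2)$. Let $\mathcal I$ be the family of sets $X$ with $\bigcap_{S\in\cG}S\subseteq X\subseteq\bigcup_{S\in\cG}S$. It is closed under unions and intersections. Every member of $\cG$ contains $U_1$, so monotonicity and submodularity give, for $X\in\mathcal I$,
\[
0\le F_1(X)-F_1(U_1)\le\sum_{S\in\cG}\bigl(F_1(S)-F_1(U_1)\bigr)=O(1).
\]
The same argument applied to complements gives $F_2(X^c)=F_2(U_2)+O(1)$. On $\mathcal I$, the quantities $|X|F_1(X)$ and $|X^c|F_2(X^c)$ are therefore affine functions of $|X|$ up to $O(1)$. So are the logarithms of the factors $\gamma$ in \eqref{eq:cond}, because their second differences are bounded. Hence
\[
\log\tpi(X)=-\frac{\alpha_1}2F_1(X)-\frac{\alpha_2}2F_2(X^c)+c_0+c_1|X|+O(1)\qquad(X\in\mathcal I),
\]
where $c_0$ and $c_1$ depend on the data set and the group but not on $X$. The right side is supermodular apart from the error term. Consequently
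\[
\tpi(X\cup X')\,\tpi(X\cap X')\ \ge\ e^{-O(1)}\,\tpi(X)\,\tpi(X')\qquad(X,X'\in\mathcal I).
\]

Passing to the limit, the part $\mathcal L$ of the support of $p$ that lies in $\mathcal I$ is closed under unions and intersections. It is thus a finite distributive lattice, and it contains $\cG$. By Lemma \ref{lem:local}(ii), its distinct members are at distance at least $b+1$, so every chain in $\mathcal L$ has at most $B/(b+1)$ steps. By Birkhoff's representation theorem, a finite distributive lattice whose longest chain has $\ell$ steps has $\ell$ join-irreducible elements, and hence at most $2^\ell$ elements. So $|\cG|\le2^{B/(b+1)}$, and the support of $p$ has at most
\[
2^{B/(b+1)}\Bigl(\sum_{j=0}^{D+1}\binom Bj\Bigr)^2
\]
points. A law on $t$ binary labels within total variation distance $1/2$ of the uniform law has at least $2^{t-1}$ support points. Comparing the two counts proves the theorem.
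\end{proof}

\end{document}
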